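\documentclass[a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\gamename}{\textsc}
\newcommand{\pspace}{\textsc{pspace}}
\newcommand{\exptime}{\textsc{exptime}}
\newcommand{\LOA}{\textsc{loa}}
\newcommand{\TG}{\textsc{tg}}

\title{Lines of Action is \textsc{exptime}-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The classical connection games \gamename{hex}, \gamename{havannah}, and \gamename{twixt} are \pspace-complete.
Bonnet, Jamain, and Saffidine left open the complexity of \gamename{lines of action}, a connection game whose pieces move and capture, and even its membership in \pspace.

We prove that \gamename{lines of action} on $n\times n$ boards is \exptime-complete, already for positions that arise by legal play from the standard opening.
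For arbitrary positions, we show without any complexity assumption that the deterministic time needed to decide the winner is $2^{\Theta(n^2)}$.
Enumerating all positions is thus optimal up to a constant factor in the exponent.

The reduction simulates an alternating Turing machine by an uninterrupted sequence of threats, and spends a constant number of squares per tape cell.
\end{abstract}

\section{Introduction}

In a connection game, two players compete to link their pieces in a prescribed way~\cite{Browne}.
In \gamename{hex}, \gamename{havannah}, and \gamename{twixt}, each turn adds a piece to the board for good.
\gamename{Lines of action} (\LOA), invented by Claude Soucie and published by Sackson in 1969~\cite{Sackson}, works differently.
All the pieces are present from the start, they move and capture, and each player tries to gather theirs into one group.
The game has long been a testbed for game search~\cite{WBS}, and its $6\times6$ version has been solved~\cite{Winands}.

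Complexity theory tells us how much better than exhaustive search an algorithm can hope to be.
A \pspace-hard game has no polynomial time algorithm unless $\textsc{p}=\pspace$.
For a game that is hard for \exptime, the class of problems solvable in time $2^{\mathrm{poly}}$, the same conclusion holds unconditionally.
Stockmeyer and Chandra proved this for games on formulas~\cite{SC}.
\gamename{Chess}~\cite{FL}, \gamename{go} with the basic ko rule~\cite{RobsonGo}, and \gamename{checkers}~\cite{RobsonCheckers} followed, and recently \gamename{hive}~\cite{Hive}.

The main results on connection games lie at the level of \pspace.
Even and Tarjan settled \gamename{Shannon's vertex switching game}~\cite{ET}, and Reisch settled \gamename{hex}~\cite{Reisch}.
Bonnet, Jamain, and Saffidine proved \gamename{havannah} and \gamename{twixt} \pspace-complete and singled out two open cases, \gamename{slither} and \LOA~\cite{BJS1}.
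They later showed that \gamename{slither} is \pspace-complete as well~\cite{BJS2}.
About \LOA, they pointed out that even membership in \pspace{} is unclear.
We know of no earlier hardness result for this game.

We prove that \LOA{} is \exptime-complete (Theorem~\ref{th:main}), so it belongs to \pspace{} if and only if $\pspace=\exptime$.
We strengthen this in two directions.
First, for arbitrary $n\times n$ positions the deterministic time complexity is $2^{\Theta(n^2)}$, and a forced win may take $2^{\Omega(n^2)}$ moves (Theorem~\ref{th:tight}).
A merely polynomial reduction does not give such a bound: the board must hold a tape whose length is a constant fraction of its area.
Second, the game remains \exptime-complete on positions reachable from the opening, where each side has at most $2(n-2)$ pieces.
For these positions our lower bound is $2^{\Omega(n)}$ (Theorem~\ref{th:reach}).

From the \gamename{havannah} proof in~\cite{BJS1} we borrow the plan of simulating a walk in a graph by threats, each parry creating the next threat.
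Our threats rest on the rule that the length of a move is the number of pieces on its line.
This lets a single line watch many pieces, so that $O(n)$ lines can control $\Omega(n^2)$ bits.

\section{Lines of Action}

\LOA{} is played by Black and White on an $n\times n$ board.
A \emph{line} is a row, a column, or a diagonal of either slope.
Its \emph{count} is the number of pieces of both colors on it.
A move takes a piece along a line by exactly as many squares as the count of that line.
The piece may jump over friendly pieces but not over enemy pieces.
It may not land on a friendly piece, and it captures an enemy piece by landing on it.
Two squares are adjacent if they share a side or a corner, and a \emph{group} is a connected component of pieces of one color.
A player wins when all their pieces form a single group.
Infinite play is a draw.

In the \emph{opening position}, Black fills the top and bottom rows and White fills the leftmost and rightmost columns, except for the four corners.
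Black starts.

Rule books differ on the outcome of a move that connects both players, on whether a player with no move passes or loses, and on draws by repetition.
Our results hold under all these conventions.

The decision problem takes an $n\times n$ array and the player to move, and asks whether White has a winning strategy.
There are at most $2\cdot3^{n^2}$ positions, so retrograde analysis solves it in time $2^{O(n^2)}$.
Draws by repetition do not affect the answer, since a strategy that always shortens the distance to a win never repeats a position.
Hence \LOA{} is in \exptime.

\subsection{Tally Geography.}

We reduce from a variant of \gamename{generalized geography}~\cite{Schaefer} that we call \gamename{tally geography} (\TG).
Its arcs can be reused, subject to counting constraints in the spirit of constraint logic~\cite{HD}.
An instance of \emph{size} $m$ consists of:
\begin{itemize}
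\item White vertices $u_1,\dots,u_m$ and Black vertices $v_1,\dots,v_m$;
\item at most $m$ \emph{plain arcs}, numbered from $1$, each going from a White vertex to a Black vertex or the other way round;
\item an $m\times m$ matrix whose entries are $0$, $1$, or blank, each non-blank entry $(i,j)$ giving a \emph{matrix arc} from $u_j$ to $v_j$;
\item an integer \emph{target} $t_i$ for each row $i$.
\end{itemize}
The \emph{offset} of row $i$ is its number of ones minus $t_i$.
All offsets are initially in $\{-1,0,1\}$.
A pointer starts on $u_1$, and the owner of the current vertex moves it along an outgoing arc.
Plain arcs are always permitted.
Using a matrix arc complements its entry, and is permitted only if the offset of its row stays in $\{-1,0,1\}$.
A player with no permitted move loses.

We describe instances by flowcharts with two kinds of nodes.
At a \emph{choice}, a designated player picks a successor, and loses if there is none.
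At a \emph{flip}, White complements one entry of a given column, and play goes on to the unique successor.
Each column belongs to a single flip node.

To turn a flowchart into an instance, we give each node an index $j$, starting with $1$ for the initial node, and enter it at $u_j$.
Below, $j'$ ranges over the successors of $j$.
A flip uses column $j$ of the matrix and a plain arc $v_j\to u_{j'}$.
A Black choice uses plain arcs $u_j\to v_j$ and $v_j\to u_{j'}$.
A White choice uses plain arcs $u_j\to v_e\to u_{j'}$, with a fresh index $e$ for each successor.
All other columns are blank.
The size is linear in the number of rows, nodes, and edges.

\paragraph{Probes.}
A \emph{probe} of row $i$ is a sequence of four flips.
Each of its four columns has a single non-blank entry, located in row $i$, and these entries are initially $0,1,1,0$.
A row may have any number of probes.

\begin{lemma}\label{lem:probe}
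White gets through a probe if and only if the offset of its row is $0$.
In that case, all offsets are unchanged afterwards.
\end{lemma}
\begin{proof}
Before each traversal, the four entries read $0,1,1,0$ or $1,0,0,1$.
Starting from offset $d$, the successive offsets would be $d+1,d,d-1,d$ or $d-1,d,d+1,d$.
They all lie in $\{-1,0,1\}$ exactly when $d=0$.
\qed
\end{proof}

\paragraph{Variables and subroutines.}
A Boolean variable $x$ uses one row for each of the literals $x$ and $\neg x$.
Apart from probes, the row has a single non-blank entry, the truth value of the literal.
Its target is set so that the offset is $0$ when the literal is true and $-1$ otherwise.
We \emph{negate} $x$ by two flips, and we \emph{assert} a literal by a probe of its row.
To branch on $x$, White chooses between a branch that first asserts $x$ and one that first asserts $\neg x$.

A flip occurs only once in the flowchart, so we need subroutines to use it from several places.
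Our subroutines are not recursive.
Each call site $c$ has two private variables $a_c$ and $b_c$, initially equal.
The call negates $a_c$ and jumps to the body.
At the end of the body, White chooses a call site $c'$ of this subroutine and asserts either both $a_{c'}$ and $\neg b_{c'}$, or both $\neg a_{c'}$ and $b_{c'}$.
Then $b_{c'}$ is negated and play resumes after $c'$.
Only $c'=c$ passes the assertions, and afterwards $a_c=b_c$ again.
Each private variable is negated at one place only.
For every other variable we make negation a subroutine, which allows assignments anywhere.

We can thus write programs with Boolean variables, assignments, tests, jumps, calls, and binary choices by either player, at constant cost per instruction.
The translation gives Black no additional choice.
At each additional choice of White, all options but one leave White stuck before the next instruction.

\paragraph{Memory.}
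We now store an $s\times s$ array of bits $M$ at cost $O(s)$.
We use $s$ \emph{memory rows} and, for $1\le j\le s$, two columns $c_j$ and $\bar c_j$, whose entries in memory row $i$ are $M_{ij}$ and $1-M_{ij}$.
For each memory row $i$ and bit $b$, a further column $p_{ib}$ has a single non-blank entry, in row $i$, of value $1-b$.
The targets are set so that all memory rows have offset $0$.
The flip of each of these $4s$ columns is made a subroutine, and the subroutine \emph{check} probes all memory rows in turn.
We define
\[
\mathit{access}(i,j,b):\quad
\text{flip }p_{ib};\ \text{flip }c_j;\ \text{check};\quad
\text{flip }p_{ib};\ \text{flip }\bar c_j;\ \text{check}.
\]
Each of the indices $i$ and $j$ is held in $s$ variables, exactly one of which is true, and $b$ is held in one variable.
Each flip above then stands for a list of $O(s)$ conditional calls.
So \emph{access} is a single subroutine of size $O(s)$.

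\begin{lemma}\label{lem:access}
White can get through $\mathit{access}(i,j,b)$ if and only if $M_{ij}=b$.
Afterwards, the memory stores the same array with $M_{ij}$ complemented.
\end{lemma}
\begin{proof}
The first flip gives row $i$ the offset $2b-1$.
By Lemma~\ref{lem:probe}, White passes the first check only by cancelling this offset with the flip of $c_j$.
That means turning the entry of $c_j$ in row $i$ from $b$ to $1-b$.
The second flip of $p_{ib}$ restores that column and gives row $i$ the offset $1-2b$.
White can and must cancel it by turning the entry of $\bar c_j$ in row $i$ from $1-b$ to $b$.
\qed
\end{proof}

\begin{lemma}\label{lem:atm}
Fix an alternating Turing machine $A$ with one tape over $\{0,1\}$.
Given a tape of $s^2$ cells on which every branch of $A$ accepts or rejects without leaving the tape, one can build in polynomial time a \TG{} instance of size $O(s)$ whose plays are all finite, and which White wins if and only if $A$ accepts.
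Every play won by White is at least as long as some branch of $A$.
\end{lemma}
\begin{proof}
We store the tape in $M$ row by row, the head position in $(i,j)$, and the state in a constant number of variables.
The program repeats the following step.
In an accepting (resp.\ rejecting) state, it goes to a Black (resp.\ White) choice with no successor.
Otherwise, White chooses $b$ and we call $\mathit{access}(i,j,b)$.
By Lemma~\ref{lem:access}, White loses unless $b$ is the scanned symbol.
A transition is then chosen, by White in an existential state and by Black in a universal state.
The cell now holds $1-b$, so if the transition writes $b$ we call $\mathit{access}(i,j,1-b)$.
Finally, $O(s)$ instructions update the state and the head position.
Every play follows a branch of $A$ until the branch halts or White gets stuck, and White can always avoid getting stuck before the branch halts.
\qed
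\end{proof}

\subsection{The background.}

From now on, $I$ is a \TG{} instance of size $m$.
We set $w=16m$ and take any $n\ge102w+1$.
We give the bottom left square of the board the coordinates $(-w,-w)$.
All the pieces lie in the \emph{block}
\[
-w\le x<101w,\qquad -w\le y\le101w .
\]
We first fill the block completely, as in Fig.~\ref{fig:layout}.
The gadgets will be obtained by removing pieces from this \emph{background}.
\begin{itemize}
\item The \emph{core} is the square $0\le x,y<100w$.
It consists of a Black triangle $x<y$ and a White triangle $x\ge y$, except for two $7w\times7w$ boxes in its top left and bottom right corners.
The boundary of the top left box is a White \emph{wall}, one square thick, and its interior is Black's \emph{island}, filled with Black pieces.
The bottom right box is the same with colors reversed.
\item The \emph{lid} is the top row $y=101w$ of the block.
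It is Black where $x<25w$ or $50w\le x<75w$, and White elsewhere.
\item The \emph{frame} is the rest of the block.
Its square $(x,y)$ is Black if $\lfloor x/2\rfloor+y$ is even, and White otherwise.
\end{itemize}
In the frame, the color changes after one vertical step, and after two horizontal or diagonal steps.
Therefore:
\begin{equation}\label{eq:frame}
\text{any three consecutive frame squares on a line hold both colors.}
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.058,font=\scriptsize]
\filldraw[fill=gray!15] (-6,-6) rectangle (106,106);
\fill[white] (0,0) rectangle (100,100);
\fill[gray!55] (0,0)--(100,100)--(0,100)--cycle;
\draw (0,0) rectangle (100,100);
\filldraw[fill=white] (0,74) rectangle (26,100);
\fill[gray!55] (2,76) rectangle (24,98);
\filldraw[fill=gray!55] (74,0) rectangle (100,26);
\fill[white] (76,2) rectangle (98,24);
\fill[gray!55] (-6,106) rectangle (25,109);
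\fill[gray!55] (50,106) rectangle (75,109);
\draw (-6,106) rectangle (106,109);
\draw[dashed] (16,109)--(16,-6) node[below]{$u_j$};
\draw[dashed] (90,109)--(90,-6) node[below]{$v_j$};
\draw[dashed] (-6,82)--(106,82) node[right]{matrix row $i$};
\draw[thick] (2,-6)--(106,98);
\filldraw[fill=white] (16,8) circle (1.8);
\filldraw[fill=white] (90,82) circle (1.8);
\node at (16,75) {$\times$};
\node at (25,82) {$\times$};
\node at (90,25) {$\times$};
\node at (36,60) {Black};
\node at (54,16) {White};
\node at (64,47) {rail};
\node[right] at (106,108) {lid};
\node[right] at (106,50) {frame};
\end{tikzpicture}
\caption{The block, not to scale, with the rail and the two stops of the matrix arc $(i,j)$.
Alarms are dashed and their heads are marked $\times$.}
\label{fig:layout}
\end{figure}

\subsection{Arc gadgets.}

The vertex $u_j$ is represented by the \emph{left column} $x=5w+4j$, and $v_j$ by the \emph{right column} $x=95w+4j$.
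Each arc is represented on a diagonal $x-y=d$, called its \emph{rail}, where
\[
d=\begin{cases}
4e&\text{for the plain arc number $e$, if it leaves a White vertex,}\\
-4e&\text{for the plain arc number $e$, if it leaves a Black vertex,}\\
w+4(j-i)&\text{for the matrix arc $(i,j)$.}
\end{cases}
\]
Thus $-0.25w\le d<1.25w$.
A plain arc has a rail of its own, while matrix arcs may share one.

The \emph{stops} of an arc are the two squares where its rail meets the columns of its endpoints.
We remove the piece from one stop and call the piece on the other the \emph{token} of the arc.
By the sign of $d$, the token belongs to the player who can use the arc.
Plain tokens start on their left stop.
A matrix token starts on its right stop if its entry is $1$, and on its left stop otherwise.

Distinct arcs have distinct stops, and all coordinates of stops are multiples of $4$.
Left stops lie in $[3w,6w]^2$ and right stops in $[94w,96w]^2$.
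The \emph{step} of a rail is the horizontal distance between the two stops of any of its arcs.
It is $90w$ for matrix arcs, and always lies between $89.75w$ and $90.25w$.

\subsection{Alarm gadgets.}

Row $i$ of the matrix is represented by the board row $y=94w+4i$.
The right stop of the matrix arc $(i,j)$ is $(95w+4j,\,94w+4i)$, whereas right stops of plain arcs have $y>94.75w$.
So the tokens on this board row correspond to the ones in row $i$ of the matrix.

These $m$ rows and the $2m$ left and right columns are the \emph{alarms}.
The \emph{load} of an alarm is the number of tokens on it, which is at most $2m$.
We declare some loads to be \emph{ringing}, and an alarm \emph{rings} when its load is ringing.
\begin{itemize}
\item For the alarm of matrix row $i$, the load $\lambda$ is ringing if $|\lambda-t_i|\ge2$.
\item For the column of $u_1$, a load is ringing if it has the parity of the initial load.
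For the column of any other vertex, it is ringing if it has the opposite parity.
\end{itemize}
We will remove more pieces so that a ringing alarm is a threat to win in one move.

\paragraph{Lanes.}
Rails and alarms are the \emph{active} lines.
There are fewer than $6m$ of them.
The \emph{coordinate} of a square on an active line is $y$ for a column and $x$ otherwise.
The square of coordinate $50w$ is the \emph{center} of the line, and the player who occupies it is the \emph{owner} of the line.
The \emph{lane} is the maximal run of squares around the center that have the owner's color in the background.
It is bounded by two enemy pieces, the \emph{tail} and the \emph{head}, whose coordinates are as follows.
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{llll}
\hline
line & owner & tail & head\\
\hline
left column $x$ & Black & $x$ & $93w$\\
right column $x$ & White & $x+1$ & $7w-1$\\
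row $y$ & Black & $y$ & $7w-1$\\
rail & owner of its tokens & in $[-3,\,1.25w]$ & in $[99.75w,\,100w+2]$\\
\hline
\end{tabular}
\end{center}
The last row follows from~\eqref{eq:frame}.
The head of an alarm is a wall piece that stands between the lane and the owner's island.

\paragraph{Triggers and slits.}
The \emph{intended count} of a rail is its step.
The intended count of an alarm under load $\lambda$ is $84w+\lambda$, for $0\le\lambda\le2m$.
On each active line, we perform two removals.
\begin{enumerate}
\item For each intended count $k$, the lane square at distance $k$ from the head is a \emph{trigger}.
On a rail, we empty the trigger.
On an alarm, we empty the trigger for $84w+\lambda$ unless $\lambda$ is ringing.
\item We empty a run of consecutive lane squares, the \emph{slit}.
It starts at the square whose distance from the tail is the largest intended count, and it extends towards the tail.
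Its length is chosen so that the line has its intended count.
\end{enumerate}

Let us check that this is well defined.
By the table, the triggers have their coordinates in one of the intervals $[8w,12w]$ and $[88w,92w]$, and the slit starts in the other.
An active line has between $100.75w$ and $102w+1$ squares in the block, of which at most $4m+1$ are stops or triggers.
Intended counts lie between $84w$ and $90.25w$.
So the slit has length between $9w$ and $19w$.
It therefore stops well short of the center, and it contains the lane square at distance $k$ from the tail for every intended count $k$.

Both removals take place in the \emph{middle} of the line, by which we mean the coordinates $[8w,92w]$.
The middle of an alarm meets no other alarm, and it satisfies $|x-y|>2w$, so it meets no rail.
The middle of a rail has $8w\le x\le92w$ and $y\le92.25w$, so it meets no alarm.
Hence these removals on one active line do not affect any other.

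The same estimates, with the spacing of $4$ between parallel active lines, give the following \emph{separation property}.
The stops and the middles are pairwise non-adjacent, and all the neighbors of each lie in the same triangle as it does, outside the corner boxes.
In particular, no head or tail is removed.

\subsection{Assembling the gadgets.}

Let $\phi_n(I)$ be the resulting position, with White to move.
A position is \emph{regular} if it differs from $\phi_n(I)$ only in the player to move and in which of its two stops each token occupies.
In a regular position, every active line has its intended count.

\begin{lemma}\label{lem:groups}
In a regular position, each player has exactly two groups, one of which is their island.
This remains true if a piece is removed from a trigger.
\end{lemma}
\begin{proof}
Consider the background first.
The frame is tiled by the dominoes $\{2a,2a+1\}\times\{y\}$, which are colored like a checkerboard and form a ring at least two dominoes thick.
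Dominoes meeting at a corner are adjacent, so each color is connected within the frame.
Each run of the lid, each wall, and each triangle without its box is connected and borders at least three consecutive frame squares.
By~\eqref{eq:frame}, it is attached to the frame pieces of its color.
The islands are cut off by the walls.

Now, each stop, each slit, and the set of triggers of each line is a straight segment.
By the separation property, the squares surrounding such a segment are all occupied by the owner of its line, and they form a connected ring.
Any path through the segment can be rerouted along this ring, and any piece left in the segment is adjacent to it.
So removing pieces from these segments disconnects nothing.
\qed
\end{proof}

Call a move \emph{inner} if it ends in the block and \emph{outer} otherwise.

\begin{lemma}\label{lem:inner}
In a regular position, every legal inner move is of one of these types:
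\begin{enumerate}
\item[(a)] a \emph{shift}, which takes a token to its other stop;
\item[(b)] the capture of the head of an alarm by its owner, from a trigger;
\item[(c)] a non-capturing move by the owner of an alarm within its lane.
\end{enumerate}
The player to move can shift any of their tokens, and can capture the head of one of their alarms if and only if it rings.
\end{lemma}
\begin{proof}
Take first an inactive line with $g$ squares in the block, $h$ of which are empty.
Every empty square of the block lies on an active line, so $h<6m$.
A move has length $g-h$, so there is no inner move if $h=0$.
If $h>0$, the line meets the core.
Number its block squares in the direction of the move.
Then $g>2w$, and the squares $2,\dots,w$ lie in the frame.
An inner move starts on one of the first $h$ squares and jumps over the next three.
Since $h+3\le w$, it is illegal by~\eqref{eq:frame}.

Take now an active line, of count $k\ge84w$.
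Coordinates in the block range over $[-w,101w]$, so an inner move jumps over the center.
It is therefore made by the owner.
As it cannot jump over the head or the tail, it starts in the lane and ends in the lane, on the head, or on the tail.
The lane contains no enemy piece.
The tail cannot be captured, because the lane square at distance $k$ from it is in the slit.
The head can be captured exactly when the trigger for $k$ is occupied, that is, when the line is a ringing alarm.
This settles the case of alarms.

On a rail, the empty lane squares are the trigger, the slit, and the vacant stops.
The trigger and the slit are within distance $k$ of both the head and the tail, so they cannot be reached from the lane.
Since $2k>102w$, the only lane square at distance $k$ from a vacant stop is the other stop of the same arc.
The legal inner moves along a rail are thus exactly the shifts.
\qed
\end{proof}

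The colors of the lid were chosen for the next lemma.

\begin{lemma}\label{lem:outer}
In a regular position, a legal outer move starts in the frame or the lid.
It neither starts nor ends on an alarm column owned by the opponent.
\end{lemma}
\begin{proof}
The block occupies the bottom left corner of the board, so the move leaves it by the top or by the right side.
A move along the lid must start in its last run, so it is a White move with both ends at $x\ge75w$, and the claim holds.

For any other move, let $z$ be the last block square on its way, and let $x_0$ be the abscissa of $z$.
The piece on $z$ has the mover's color.
By~\eqref{eq:frame}, the move starts at most two steps before $z$, hence outside the core.
If it leaves by the right side, or follows a rail, both its ends have $x>100w$ and we are done.

Otherwise, $z$ is in the lid and the move goes north, or along an inactive diagonal to the northeast or northwest.
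These two diagonals have respectively $x_0+w+1$ and $101w-x_0$ squares in the block, fewer than $6m$ of them empty.
In the three cases, the abscissa $x_1$ of the landing square thus satisfies
\[
x_1=x_0,\qquad 0\le x_1-2x_0\le2w,\qquad 0\le x_1-(2x_0-101w)\le2w,
\]
respectively.
If the move starts or ends on a left column, then $x_0$ lies in $[w,6w]\cup[52w,54w]$, where the lid is Black.
If it starts or ends on a right column, then $x_0$ lies in $[46w,48w]\cup[94w,99w]$, where the lid is White.
Either way, the mover owns the column.
\qed
\end{proof}

Consider a state of $I$ with the pointer on $z$.
A regular position \emph{encodes} this state if the matrix tokens represent the current matrix, the column of $z$ is the only ringing alarm, and the owner of the vertex $z$ is to move.
Note that the alarm on the column of $z$ belongs to the other player.
The position $\phi_n(I)$ encodes the initial state.

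\begin{lemma}\label{lem:forced}
Suppose a position encodes a state with the pointer on $z$.
Shifting the token of a permitted arc leaving $z$ yields a position that encodes the next state.
After any other move, or a pass, the opponent wins in one move.
\end{lemma}
\begin{proof}
Observe first that a move of type (b) wins.
By Lemma~\ref{lem:groups}, leaving the trigger splits no group, and the head is adjacent to both groups of the mover.
The other player is not connected by this move, as their island is still walled in.

Let $Q$ be the player to move and $P$ the opponent.
No alarm of $Q$ rings.
By Lemmas~\ref{lem:inner} and~\ref{lem:outer}, $Q$ can neither capture nor move a piece of an island or a wall.
So $Q$'s move does not end the game, and it leaves $P$'s pieces as they are.

White's alarm lanes lie on right columns, and Black's alarm lanes lie at $x<94.25w$.
Hence a move of type (c) avoids the column of $z$.
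An outer move also leaves this column unchanged, by Lemma~\ref{lem:outer}, and so does a pass.
In all these cases, $P$ captures the head of that column and wins.

Suppose finally that $Q$ shifts the token of an arc from $z'$ to $z''$.
Then $z'$ is a vertex of $Q$ and $z''$ is a vertex of $P$.
The position stays regular, and the loads of the columns of $z'$ and $z''$ change parity.
If $z'\ne z$, the column of $z$ still rings and $P$ wins.
If $z'=z$ but the arc is not permitted, then $Q$ is White and a row alarm now rings.
Black owns it and wins.
In the remaining case, the column of $z''$ is the only ringing alarm, and the position encodes the next state.
\qed
\end{proof}

\begin{corollary}\label{cor:embed}
If all plays of $I$ are finite, then $I$ and $\phi_n(I)$ have the same winner, and the loser can last at least as long in $\phi_n(I)$ as in $I$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:forced}, each player can follow any strategy of $I$ by shifts, and a player who leaves the simulation or is stuck in $I$ loses at once.
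No state occurs twice in a play of $I$, since otherwise there would be an infinite play.
So no position is repeated either.
\qed
\end{proof}

\begin{theorem}\label{th:main}
\LOA{} is \exptime-complete.
\end{theorem}
\begin{proof}
Membership was shown above.
Chandra, Kozen, and Stockmeyer proved that, for $S(\ell)\ge\log\ell$, alternating space $O(S)$ equals deterministic time $2^{O(S)}$~\cite{CKS}.
A language decidable in time $2^{O(\ell^c)}$ on words of length $\ell$, with $c$ a positive integer, is thus accepted by an alternating machine in space $O(\ell^c)$.
At the cost of a constant factor in space, we add a step counter so that all branches halt, merge the tapes, and encode symbols in binary.
Lemma~\ref{lem:atm} applies with $s=O(\ell^{c/2})$.
Taking $n=102w+1$ in Corollary~\ref{cor:embed}, we get in polynomial time a position with $n^2=O(\ell^c)$ that White wins if and only if the word is in the language.
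\qed
\end{proof}

\begin{theorem}\label{th:tight}
Arbitrary $n\times n$ positions of \LOA{} can be solved in time $2^{O(n^2)}$, and there is an $\varepsilon>0$ such that:
\begin{enumerate}
\item no deterministic Turing machine solves them in time $O(2^{\varepsilon n^2})$;
\item for all large $n$, there is a position that White wins but in which Black can last $2^{\varepsilon n^2}$ moves.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound was shown above.
By the time hierarchy theorem~\cite{HS}, some language is decidable in time $O(2^{3\ell})$ but not in time $O(2^\ell)$.
The reduction of Theorem~\ref{th:main} maps its words to positions with $n^2\le C\ell$, for a constant $C$.
Solving these in time $O(2^{n^2/C})$ would decide the language in time $O(2^\ell)$, a contradiction.

For the second claim, take a deterministic machine that counts in binary on $\Theta(s^2)$ cells and then accepts.
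It runs for $2^{\Omega(s^2)}$ steps.
Apply Lemma~\ref{lem:atm} and Corollary~\ref{cor:embed}, with $s=\Theta(n)$ small enough for the block to fit.
\qed
\end{proof}

\section{Reachable Positions}

The positions of Theorem~\ref{th:tight} contain $\Theta(n^2)$ pieces, whereas a game starts with only $4(n-2)$.
However, Corollary~\ref{cor:embed} holds on every board large enough to contain the block.
We show that, given enough room, the two players can cooperate to build the block from the opening.
In this section, coordinates run from $1$ to $n$.
We set $N=102w+1$, so that the block lies in $[1,N]^2$.

\begin{lemma}\label{lem:reach}
If $n\ge3N^2$ and $n\equiv7\pmod{12}$, then $\phi_n(I)$ arises by legal play from the opening position.
\end{lemma}
\begin{proof}
We group the moves in rounds, a Black move followed by a White move.
In each round, one player works and the other waits.
A piece that is alone on a line can \emph{walk} along it, one square at a time.

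\paragraph{Freeing two hunters.}
Black's piece on $(7,1)$ goes to $(7,7)$ by steps of $2$, goes on to capture $(n,7)$ by steps of $3$, and returns to $(7,7)$ and then $(7,1)$ by steps of $2$.
White waits by moving between $(1,8)$ and $(3,8)$.
Next, White's piece on $(1,7)$ walks to $(7,7)$, captures $(7,n)$ by steps of $3$, returns to $(7,7)$ by steps of $2$, and walks back to $(1,7)$.
Black waits by moving between $(8,1)$ and $(8,3)$.
Both trips have even length since $12$ divides $n-7$, so the waiting pieces end where they began.
The two travelers are the \emph{hunters}.
Black's is now alone in column $7$, and White's is alone in row $7$.

\paragraph{Removing the surplus.}
Black's hunter walks in turn to each $(7,y)$ with $2\le y\le n-1$ and $y\ne7$.
From there, it captures $(n,y)$ by steps of $3$ and returns by steps of $2$.
Unless we wish to spare $(1,y)$, it also captures that piece by steps of $2$ and walks back.
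Finally, it returns to $(7,1)$.
White's hunter waits on the first four squares of row $7$, which is possible because the count of that row is always $1$ or $2$.
The players then do the same with colors and coordinates exchanged.

We spare only White pieces $(1,t)$ with $t$ odd and Black pieces $(t,1)$ with $t$ even, where $t>4N$.
We choose them so that each player, hunter included, keeps as many pieces as in $\phi_n(I)$.
There is room because $4N+2N^2<n-1$.

\paragraph{Building the block.}
Black's hunter walks up and then right into the box $\{3N,3N+1\}^2$, while White waits as before.
White's hunter then walks right and up into $\{3N+2,3N+3\}^2$.
Once in its box, a hunter waits by stepping inside it.
This is always possible: only the working piece can share its row or its column, and it cannot share both.
The working piece never moves along these lines, so it is not disturbed.

Each spared piece now walks along its own row or column to $(t,t)$.
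We then fill the block column by column, from left to right.
Suppose $(x,y)$ is to be filled, and row $y$ already holds $r<x$ pieces.
A spared piece of the right color walks left to column $x+r+1\le2N$, which is empty, and walks down to row $y$.
That row now has count $r+1$, and one move to the left reaches $(x,y)$.
In this way we place all the pieces, except on two frame squares of the last column, one of each color.

\paragraph{Placing the hunters.}
White's hunter fills the White square by the same method.
Then Black's hunter fills the Black square, while White waits by moving a lid piece, not in the last column, north and back.
If necessary, Black's hunter first goes round a triangle in its box, whose diagonal side is on the otherwise empty line $x+y=6N+1$.
This adds three moves, so we may assume that its trip has odd length.
The lid piece is then back in place at the end, and White is to move.

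No player is connected along the way.
Indeed, at every moment each player has pieces on two opposite edges with at most one piece between these edges, or an isolated spared piece, or an island walled off from their other pieces.
If a position occurs twice, we delete the moves in between.
\qed
\end{proof}

\begin{theorem}\label{th:reach}
\LOA{} remains \exptime-hard when restricted to positions reachable from the opening position.
Such positions can be solved in time $2^{O(n\log n)}$, but, for some $\varepsilon>0$, not in deterministic time $O(2^{\varepsilon n})$.
\end{theorem}
\begin{proof}
In the proof of Theorem~\ref{th:main}, take instead the least $n$ allowed by Lemma~\ref{lem:reach}.
The reduction is still polynomial, and now $n=O(\ell^c)$.
The lower bound follows as in Theorem~\ref{th:tight}.
For the upper bound, there are only $2^{O(n\log n)}$ positions with at most $4n$ pieces.
\qed
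\end{proof}

\section{Conclusion}

We have shown that \LOA{} is \exptime-complete, which settles the second of the two games left open in~\cite{BJS1}.
Unless $\pspace=\exptime$, it is strictly harder than \gamename{hex}, \gamename{havannah}, \gamename{twixt}, and \gamename{slither}.
The hardness is already present in forcing play: every move of the simulation threatens an immediate win, and the only capture is the move that ends the game.

Two questions remain open.
For reachable positions, the exponent lies between $n$ and $n\log n$, up to constant factors.
Our tokens store one bit each, and matching the upper bound by a direct simulation would require the location of a piece to store $\Omega(\log n)$ bits on average.

One may also forbid repetitions instead of declaring them drawn.
Our lower bounds still apply, since the simulation never repeats a position, but retrograde analysis no longer does.
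That variant can be solved in exponential space, and we do not know whether it is \textsc{expspace}-complete.

\end{document}
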